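# Learning the Dependence Graph of Time Series without Incoherence: The Price of Each Latent Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalali and Sanghavi recover the sparse dependence graph of $p$ observed time series, in the presence of $r$ latent ones, from a horizon logarithmic in $p$. They assume that the latent effect is incoherent. We determine what it costs to remove this assumption when the latent series evolve autonomously, as in their example and simulations. On graphs with long upstream paths, the graph stays identifiable with up to a constant times $p$ latent series. However, if the edges have size of order $a$ and the latent and observed time scales are separated, the minimax horizon is $a^{-2r-2}+a^{-2}\log p$, up to a factor $C^r$. Without the separation, it is at least $c^r a^{-2r-2}\log p$. We also give bounds at each sparse drift matrix near $-I$, in terms of the residual left by $r$ steps of a Krylov iteration.

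## 1 Introduction

When a linear stochastic system is only partly observed, two observed series that share a hidden driver can appear to interact. Jalali and Sanghavi [1] separate real interactions from spurious ones by assuming that the former are sparse and the latter are incoherent, that is, spread over many series. Under this assumption, their horizon condition contains the number $r$ of latent series only inside a logarithm.

Incoherence is plausible for a factor such as the price of oil. It fails for an unlisted supplier shared by two firms. On the other hand, such drivers are often modelled as *exogenous*: they affect the observed series and receive no feedback. Both the illustrative example and the synthetic experiments of [1] are of this kind, but the analysis there does not use it. We ask whether exogeneity can replace incoherence, and at what cost.

It can, because noise entering upstream of an edge serves as an instrument for that edge. But each latent series can mask one more step of the path along which this noise travels. With edges of size $a$, each step weakens the evidence by a factor $a$ and multiplies the required horizon by $a^{-2}$. We prove this as a lower bound for all estimators, and give an estimator that matches it when the time scales are separated. In particular, a polylogarithmic horizon is possible without incoherence only for $r=O(\log\log p)$.

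Section 2 discusses earlier work. Section 3 gives the model and the estimator, and Section 4 states the results. Section 5 reduces them to lemmas that are proved in the appendices.

## 2 Related Work

**Fully Observed Systems:** Bento, Ibrahimi and Montanari [2, 3] prove upper and lower bounds on the horizon when nothing is hidden. The term $a^{-2}\log p$ in our bounds is the one familiar from their work.

**Sparse plus Low-Rank Models:** The approach of [1] parallels that of Chandrasekaran, Parrilo and Willsky [4] for independent samples. Later work treats sparse plus low-rank transition and drift matrices [5, 6]. These methods separate the two components through incoherence or non-spikiness, neither of which we assume.

**Exogenous Hidden Series:** The closest results are qualitative. Geiger et al. [7] show that, without feedback, second moments generically determine the transition matrix of a vector autoregression up to $\binom{2p}{p}$ candidates. Hochsprung, Runge and Gerhardus [8] give graphical criteria for generic identification when the graph is known. Instrumental-variable methods for time series [9, 10] start from designated instruments, and [10] involves a controllability matrix. For us, the graph and the valid instruments are both unknown. Removing a latent factor by filtering is related to quasi-differencing [11]. To our knowledge, the dependence of the minimax horizon on $r$ had not been determined in this setting.

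**System Identification:** We build nearly equivalent systems from spectral factors, following [12, 13], and use standard identities for the Arnoldi process [14]. Krylov subspaces also describe what a single experiment identifies [15]. The hardness results of [16, 17] rely on states that are barely excited or barely observed, whereas in our examples every coordinate receives unit noise and the target is the drift among directly observed coordinates. Rates whose exponent depends on the number of hidden components are known for finite mixtures [18].

## 3 Problem Setting and Main Idea

We take the continuous-time model of [1] with its feedback block set to zero:
$$dx=(Ax+Bu)\,dt+dw,\qquad du=Du\,dt+dw'. \tag{1}$$
Here $x(t)\in\mathbb R^p$, $u(t)\in\mathbb R^r$, and $w,w'$ are independent standard Brownian motions. The process is stationary, $p\ge2$ and $r\ge1$. We write $\theta=(A,B,D)$.

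**Task:** From $x(t)$, $0\le t\le T$, estimate $A$ or its signed support.

Vector norms are written $|\cdot|_q$. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{\infty,1}$ is the largest absolute row sum, and $\|\cdot\|_2$ is the spectral norm. Constants $c,C>0$ may change from line to line. They depend only on the parameters $s$ and $K$ below.

**(E1) Observed Part:** $A$ has at most $s$ nonzero entries in each row and column. Both $\|A+I\|_{\infty,1}$ and $\|A^T+I\|_{\infty,1}$ are at most $1/8$. ∎

This fixes the time scale and implies $\|A+I\|_2\le1/8$.

**(E2) Latent Part:** Each row of $B$ has Euclidean norm at most $1$. Also $\|D\|_2\le2$ and $D+D^T\preceq-I/2$. ∎

A latent series may thus affect two observed series or all of them. Systems with fewer than $r$ latent series are included by padding $B$ with zero columns and $D$ with diagonal entries $-1/2$.

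**(E3) Separated Time Scales:** Every eigenvalue $d$ of $D$ satisfies $|d+1|\ge1/4$. ∎

Slowly varying factors are the main example. We give results both with and without (E3).

### 3.1 Main Idea

If $B^T\varphi=0$, then $\varphi^T(dx-Ax\,dt)=\varphi^Tdw$, which is independent of $u$. Suppose that a candidate for one row of $A$ is wrong by a sparse vector $\delta$. Its residual contains $\delta^Tx$, whose response to this noise at lag $\tau$ is $\delta^Te^{\tau A}\varphi$.

To hide the error, the column space of $B$ must contain $\delta,A^T\delta,(A^T)^2\delta,\dots$. It has room for only $r$ independent vectors. What remains of the next one is the evidence available to an estimator.

### 3.2 Identifiability

This suggests the *Krylov residual*
$$\kappa_m(A):=\min\big\{|q(A^T)\delta|_\infty:\ |\delta|_\infty=1,\ |\mathrm{Supp}(\delta)|\le2s,\ q\text{ real and monic of degree }m\big\}.$$
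The minimum is attained, because a root $\lambda$ with $|\lambda+1|\ge1/4$ can be moved to $-1$ without increasing the norm. We have $\kappa_0=1$ and $\kappa_{m+1}\le\kappa_m/8$.

Exogeneity is essential here. With feedback, one latent series can imitate any edge exactly. Given $b\in\mathbb R^p$, put $d=(|b|_2^2-1)/2$ and consider
$$dx=\big((A-bb^T)x+bu\big)dt+dw,\qquad du=\big(b^T(A-dI)x+d\,u\big)dt+dw'.$$
Then $\xi=u-b^Tx$ satisfies $d\xi=-\beta\xi\,dt+dw'-b^Tdw$, where $\beta=(1+|b|_2^2)/2$. The residual $dx-Ax\,dt=b\xi\,dt+dw$ has spectral density
$$I+bb^T\,\frac{1+|b|_2^2-2\beta}{\omega^2+\beta^2}=I.$$
So $x$ has the law of the system with drift $A$ and no latent series.

### 3.3 Algorithm

Let $\Gamma(\tau)=\mathbb E\,x(t+\tau)x(t)^T$ and $\gamma_k(\tau)=\tau^{k-1}e^{-\tau}/(k-1)!$. We use the moments
$$m_0=\Gamma(0),\qquad m_k=\int_0^\infty\gamma_k(\tau)\Gamma(\tau)\,d\tau\quad(1\le k\le3r+3),$$
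and their estimates
$$\hat m_0=\frac1T\int_0^Tx(t)x(t)^Tdt,\qquad \hat m_k=\frac1T\int_0^T\!\!\int_0^t\gamma_k(\tau)\,x(t)x(t-\tau)^Td\tau\,dt .$$
For a set $J$ of nodes, let $d_J(\theta,\tilde\theta)$ be the largest difference between corresponding entries of the moments of the two systems, over all $k$ and all indices in $J\times J$. Define $d_J(\theta,\hat m)$ in the same way. We omit $J$ when it contains all nodes.

Put $\epsilon_0=C_0\sqrt{(r+\log p)/T}$ and $\epsilon_1=C_0\sqrt{r/T}$, with $C_0$ a large constant. Given a class $\mathcal C$ of systems, the estimator has two stages.

1. Form $\mathcal F=\{\tilde\theta\in\mathcal C:d(\tilde\theta,\hat m)\le\epsilon_0\}$. The *one-stage estimate* $\hat A$ is the matrix $\tilde A$ of any member.
2. Let $\hat\Omega$ be the set of rows whose sign pattern varies over $\mathcal F$. Let $\hat J$ be the set of nodes within distance $4r+5$ of $\hat\Omega$, in the undirected union of the graphs of all members. The *two-stage estimate* is the sign pattern of any member with $d_{\hat J}(\tilde\theta,\hat m)\le\epsilon_1$.

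If no member qualifies, output $-I$. The estimator serves to establish the minimax horizon, and we make no claim about its running time.

### 3.4 High-dimensional setting

For support recovery we add two assumptions. An *upstream walk* is a sequence of nodes $j_0,j_1,\dots$ with $j_l\ne j_{l+1}$ and $A_{j_lj_{l+1}}\ne0$.

**(E4) Edge Size:** Every nonzero off-diagonal entry of $A$ has magnitude at least $a$. The absolute row and column sums of $A+I$ are at most $Ka$. ∎

**(E5) Upstream Paths:** For every nonempty set $S$ of at most $2s$ nodes, some node is reached from $S$ by exactly one upstream walk of length $2r$, and by no shorter one. ∎

Assumption (E5) holds for long cycles, large tori, and undirected graphs of large girth with minimum degree at least two (Appendix F). Some such condition is needed: by Theorem 2(b), $A$ can be confused with another sparse matrix at every horizon when $\kappa_r(A)=0$.

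## 4 Main Results

For a class of systems, let $T^*$ be the infimum of the horizons at which some estimator recovers $\mathrm{Sign}(A)$ with probability at least $9/10$ for every system in the class.

**Theorem 1.** *Fix $s\ge3$ and $K\ge4$. There are constants $a_0,c,C>0$ such that the following hold for all $r\ge1$, $p\ge Cr$ and $a\le a_0$.*

**(a) Separated Time Scales:** *For the class defined by (E1)–(E5),*
$$\frac{c^r}{a^{2r+2}}+\frac{c\log p}{a^2}\ \le\ T^*\ \le\ C^r\left(\frac1{a^{2r+2}}+\frac{\log p}{a^2}\right).$$

**(b) Arbitrary Time Scales:** *If (E3) is dropped,*
$$\frac{c^r\log p}{a^{2r+2}}\ \le\ T^*\ \le\ \frac{C^r\log p}{a^{4r+2}}.$$

*The lower bounds also hold for recovery of the unsigned support.*

The second theorem concerns individual matrices and uses neither (E4) nor (E5).

**Theorem 2.**

**(a) Error Bound:** *Under (E1)–(E3), with probability at least $9/10$ the one-stage estimate satisfies*
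$$\|\hat A-A\|_\infty\le\frac{C^r}{\kappa_r(A)}\sqrt{\frac{\log p}{T}}.$$
*Without (E3), the same bound holds with $\kappa_{2r}(A)$ in place of $\kappa_r(A)$.*

**(b) Lower Bound at Every Matrix:** *Let $A$ satisfy (E1) with $1/10$ in place of $1/8$, and let $T\ge1$. There are two systems, with observed drifts $A$ and $\tilde A$, whose laws on $[0,T]$ are within total variation $1/2$, and for which*
$$\|A-\tilde A\|_\infty\ge c\min\left\{1,\ \frac{c^r}{\kappa_r(A)\sqrt T}\right\}.$$
*Both satisfy (E2), (E3), and (E1) with sparsity $3s$.*

**Remark 1:** For fixed $r$, Theorem 1(a) gives the exact order $T^*\asymp a^{-2r-2}+a^{-2}\log p$. For fixed $a$, in either class, $T^*$ is polylogarithmic in $p$ exactly when $r=O(\log\log p)$, and polynomial exactly when $r=O(\log p)$. It stays finite up to $r=p/C$.

**Remark 2:** The two classes behave differently. Under (E3), the cost of the latent series is added to the cost of searching for edges. Without (E3), the two costs multiply. We have not determined the exact exponent of $a$ in part (b).

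**Remark 3:** The hard systems for part (b) have joint drift $-I+O(\sqrt a)$ and stationary covariance $I/2+O(\sqrt a)$ in spectral norm. They therefore meet the stability condition (A1) and the design condition (A3) of [1] with absolute constants. What they lack is the incoherence in (A2).

**Remark 4:** No graph avoids the exponential cost. Apply Lemma 2 below with $v=(e_i+e_j)/\sqrt2$ and $q(\lambda)=(\lambda+1)^r$. For every $A$ satisfying (E1) and every $i\neq j$, detecting a small change $t/2$ in $A_{ij}$ requires $T+2\ge c\,49^r/t^2$.

**Illustrative Example:** Place the nodes $0,\dots,p-1$ on a ring, and pair $i$ with $i+1$ for each $i\in\mathcal I=\{0,2,\dots,2\lfloor p/2\rfloor-2\}$. Start with the matrix $N$ whose only nonzero entries are $N_{j,j+1}=1$, with indices taken modulo $p$. Then, for $i\in\mathcal I$, set
$$N_{ii}=1,\qquad N_{i,i+1}=2,\qquad N_{i+1,i}=1.$$
Let $A^0=-I+aN$, $v_i=(e_i+e_{i+1})/\sqrt2$ and $A^{(i)}=A^0-2a\,v_iv_i^T$.

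The graph of $A^0$ is a directed ring with a back edge in each pair. The graph of $A^{(i)}$ lacks the back edge $(i+1,i)$. All these matrices satisfy (E1), (E4) and (E5) in the range of Theorem 1. Deciding whether one specified back edge is present takes time of order $a^{-2}$ if nothing is hidden. With one, two or three slow latent series, it takes time of order $a^{-4}$, $a^{-6}$ or $a^{-8}$ at least.

## 5 Proof of the Theorems

Tildes mark quantities of a second system, and $\Delta=A-\tilde A$. Put $G(z)=(z-A)^{-1}$. We call $W$ a *factor* of a system if, for all $z=\mathrm i\omega$,
$$WW^*=I+B(z-D)^{-1}(z-D)^{-*}B^T.$$
The spectral density of $x$ is then $GWW^*G^*$. We write $\mathrm{KL}$ for the divergence, in either direction, between the two laws of $x$ on $[0,T]$.

**STEP 1: Systems that are hard to distinguish.**

**Lemma 1.** *Suppose $\|A+I\|_2,\|\tilde A+I\|_2\le1/4$, and the systems have factors of spectral norm at most $5$. Then*
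$$\mathrm{KL}\le C(T+2)\int_{\mathbb R}\big\|(I+\Delta G)W-\tilde W\big\|_F^2\,d\omega .$$

**Lemma 2.** *There is an absolute constant $t_0>0$ with the following property. Let $A$ satisfy (E1), let $|v|_2=1$ and let $0<t\le t_0$. There are systems with drifts $A$ and $A-tvv^T$, both satisfying (E2) and (E3), such that for every real monic $q$ of degree $r$,*
$$\mathrm{KL}\le C(T+2)\,t^2\,(8/7)^{2r}\,|q(A^T)v|_2^2 .$$

**Lemma 3.** *In the Illustrative Example, for each $i\in\mathcal I$ there is a system with the graph of $A^{(i)}$ that satisfies (E1), (E2), (E4) and (E5). Its divergence from the system with drift $A^0$ and $B=0$ is at most $C^r(T+2)a^{2r+2}$.*

**STEP 2: The lower bounds.** We use two standard facts [19]. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. Fano's inequality says that if $n$ laws each have divergence at most $\beta$ from a common law, every test among them has average error at least $1-(\beta+\log2)/\log n$.

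Apply Lemma 2 to $A^0$ with $v=v_0$, $t=2a$ and $q(\lambda)=(\lambda+1)^r$. Since $\|N\|_2\le3$, this gives two systems with different graphs and $\mathrm{KL}\le C^r(T+2)a^{2r+2}$. Successful recovery forces $T+2\ge c^ra^{-2r-2}$.

Next take $B=0$ and the drifts $A^{(i)}$, $i\in\mathcal I$. By Lemma 1 with $W=\tilde W=I$, each is within divergence $C(T+2)a^2$ of the system with drift $A^0$. Fano's inequality gives $T+2\ge ca^{-2}\log p$. Applied instead to the systems of Lemma 3, it gives $T+2\ge c^ra^{-2r-2}\log p$.

For small $a_0$, all three right-hand sides exceed $4$, so the additive $2$ can be absorbed. This proves the lower bounds of Theorem 1.

For Theorem 2(b), let $\delta$ and $q$ attain $\kappa_r(A)$, and put $v=\delta/|\delta|_2$. The vector $q(A^T)v$ has at most $2s^{r+1}$ nonzero entries, so $|q(A^T)v|_2\le C^r\kappa_r(A)$. Apply Lemma 2 with
$$t=c\min\{1,\ c^r/(\kappa_r(A)\sqrt T)\}.$$
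For small $c$, the matrix $\tilde A$ satisfies (E1) with sparsity $3s$, and $\mathrm{KL}\le1/2$. Finally, $\|\Delta\|_\infty\ge t/(2s)$.

**STEP 3: Close moments force close drifts.**

**Lemma 4.** *Let $\theta,\tilde\theta$ satisfy (E1) and (E2), and let $\delta^T$ be row $i$ of $\Delta$. Let $J$ contain all nodes within distance $4r+5$ of $i$ in the undirected union of the two graphs. Put $\epsilon=d_J(\theta,\tilde\theta)$.*

*(a) There is a real monic polynomial $g$ of degree at most $2r$, with all roots in $|\lambda+1|\le3/16$, such that $|g(A^T)\delta|_\infty\le C^r\epsilon$. If $\tilde\theta$ satisfies (E3), then $\deg g\le r$.*

*(b) If $\tilde\theta$ satisfies (E3) and $J$ contains all nodes, then $\delta$ is within $\ell_\infty$-distance $C^r\epsilon$ of the subspace $\mathcal B=(I-A^T)^{2r+3}\,\mathrm{col}(B)$.*

Since $\delta$ is $2s$-sparse, part (a) gives
$$|\delta|_\infty\le C^r\epsilon/\kappa_{2r}(A),\qquad\text{and}\qquad|\delta|_\infty\le C^r\epsilon/\kappa_r(A)\ \text{ under (E3)}. \tag{2}$$
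The next lemma confines the difficult entries to one small block. This is why the two costs in Theorem 1(a) add.

**Lemma 5.** *Let $\theta$ satisfy (E1) and (E2), and let $\epsilon>0$. There is a set $\Omega$ of at most $2sr$ nodes, determined by $\theta$ and $\epsilon$, with the following property. If $\tilde\theta$ satisfies (E1)–(E3) and $d(\theta,\tilde\theta)\le\epsilon$, then $|\Delta_{ij}|\le C^r\epsilon$ for all $(i,j)\notin\Omega\times\Omega$.*

**Lemma 6.** *Under (E4) and (E5), $\kappa_m(A)\ge(ca)^m$ for $1\le m\le2r$.*

**STEP 4: The upper bounds.**

**Lemma 7.** *Under (E1) and (E2), for all $i,j,k$ and $1\le t\le T$,*
$$\mathbb P\left[|(\hat m_k-m_k)_{ij}|>C\sqrt{t/T}\right]\le4e^{-t}.$$

We may assume $T\ge C(r+\log p)$. The horizons in Theorem 1 satisfy this, and Theorem 2(a) is trivial otherwise.

By a union bound, $d(\theta,\hat m)\le\epsilon_0$ with probability at least $0.95$. On this event $\theta\in\mathcal F$, and every member of $\mathcal F$ is within $2\epsilon_0$ of $\theta$. Theorem 2(a) follows from (2). Two matrices satisfying (E1) and (E4) have the same sign at any entry where they differ by less than $a$. So Lemma 6 gives the upper bound of Theorem 1(b).

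For Theorem 1(a), take $\Omega$ from Lemma 5 with $\epsilon=2\epsilon_0$. If $T\ge C^ra^{-2}\log p$, all members of $\mathcal F$ have the true signs outside $\Omega\times\Omega$. Hence $\hat\Omega\subset\Omega$. Moreover $\hat J\subset J^*$, where $J^*$ is the set of nodes within undirected distance $4r+5$ of $\Omega$ in the true graph.

The set $J^*$ is deterministic and has at most $2sr(2s)^{4r+5}\le C^r$ nodes. A second union bound gives $d_{J^*}(\theta,\hat m)\le\epsilon_1$ with probability at least $0.95$. On both events, $\theta$ qualifies in the second stage, and the selected system satisfies $d_{\hat J}(\theta,\tilde\theta)\le2\epsilon_1$.

By (2) and Lemma 6, each row in $\hat\Omega$ has error at most $C^ra^{-r}/\sqrt T$. This is less than $a$ when $T\ge C^ra^{-2r-2}$. The other rows have the correct signs by the definition of $\hat\Omega$. ∎

## Appendix A: Proof of Lemma 1

Let $f$ be the spectral density of $x$. The increments $dY=dx+x\,dt$ have spectral density $\Phi=(1+\omega^2)f$. Since $f\succeq GG^*$, we have $\Phi\succeq cI$, and likewise $\tilde\Phi\succeq cI$.

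Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of $L^2[0,T]$, and let $\psi_0(t)=\sqrt2e^t\mathbf 1_{t<0}$. Put $Z_k=\int\psi_k\,dY$. Since $Z_0=\sqrt2x(0)$, these vectors determine the observed path. Their covariances are
$$\mathrm{Cov}(Z_k,Z_l)=\frac1{2\pi}\int\hat\psi_k\overline{\hat\psi_l}\,\Phi\,d\omega ,$$
where $\hat\psi_k(\omega)=\int\psi_k(t)e^{\mathrm i\omega t}dt$.

The covariance matrices $\Xi,\tilde\Xi$ of $(Z_0,\dots,Z_n)$ are therefore at least $cI$. The sum of the two Gaussian divergences is
$$\tfrac12\|\Xi^{-1/2}(\Xi-\tilde\Xi)\tilde\Xi^{-1/2}\|_F^2\le C\|\Xi-\tilde\Xi\|_F^2.$$
Apply Bessel's inequality in the index $l$, and then the bound $\sum_k|\hat\psi_k(\omega)|^2\le T+2$. This gives
$$\|\Xi-\tilde\Xi\|_F^2\le\frac{T+2}{2\pi}\int\|\Phi-\tilde\Phi\|_F^2\,d\omega.$$
Letting $n\to\infty$ bounds $\mathrm{KL}$ by a constant times the right side. Finally,
$$GW-\tilde G\tilde W=\tilde G\big((I+\Delta G)W-\tilde W\big),$$
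and $\|G\|_2,\|\tilde G\|_2\le C(1+\omega^2)^{-1/2}$. Hence $\|\Phi-\tilde\Phi\|_F\le C\|(I+\Delta G)W-\tilde W\|_F$. ∎

## Appendix B: Proof of Lemma 2

**Realizing a factor.** Let $V\in\mathbb R^{p\times m}$ have orthonormal columns, let $\Sigma\succ0$, and let $M$ be stable. Set
$$B_0=V\Sigma^{1/2},\qquad D_0=\Sigma^{1/2}M\Sigma^{-1/2},\qquad X=\Sigma-D_0-D_0^T.$$
If $X\succ0$, the system with $B=B_0X^{1/2}$ and $D=X^{-1/2}D_0X^{1/2}$ has the factor
$$W=I+V\Sigma(z-M)^{-1}V^T=I+B_0(z-D_0)^{-1}B_0^T. \tag{3}$$
Indeed, $(z-D_0)+(z-D_0)^*+B_0^TB_0=X$ on the imaginary axis. It follows that
$$WW^*-I=B_0(z-D_0)^{-1}X(z-D_0)^{-*}B_0^T=B(z-D)^{-1}(z-D)^{-*}B^T.$$

**The two systems.** Let the columns of $V$ be an orthonormal basis of
$$\mathcal K=\mathrm{span}\{v,A^Tv,\dots,(A^T)^{r-1}v\},$$
with first column $v$. Put $m=\dim\mathcal K$, $H=V^TAV$ and $M=H+I/2$. Use (3) with $\Sigma=I/2$ for the first system and $\tilde\Sigma=I/2+te_1e_1^T$ for the second.

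We have $\|M+I/2\|_2\le1/8$. For the first system this gives $\frac54I\preceq X\preceq\frac74I$, so $\|B\|_2^2\le7/8$ and $\|D+I/2\|_2<1/6$. For the second, these bounds change by $O(t)$, uniformly in $m$. For small $t_0$, both systems thus have $\|B\|_2\le1$ and $\|D+I/2\|_2\le1/4$. This implies (E2), (E3) and $\|W\|_2^2\le17$.

**The discrepancy.** Since $V^TW=(z-H)(z-M)^{-1}V^T$,
$$(I+\Delta G)W-\tilde W=t\,v\big[v^TG-e_1^T(z-H)^{-1}V^T\big]W. \tag{4}$$
Induction on the degree shows that, for a polynomial $\pi$,
$$v^T\pi(A)=e_1^T\pi(H)V^T\ \ (\deg\pi<m),\qquad v^T\pi(A)V=e_1^T\pi(H)\ \ (\deg\pi\le m).$$
Let $\chi$ be the characteristic polynomial of $H$. Apply the first identity to $\pi(\lambda)=(\chi(z)-\chi(\lambda))/(z-\lambda)$. It shows that the bracket in (4) equals $v^T\chi(A)G/\chi(z)$.

The second identity shows that $\chi(A^T)v\perp\mathcal K$. If $m=r$, then $\chi$ therefore minimizes $|q(A^T)v|_2$ over monic $q$ of degree $r$. If $m<r$, then $\mathcal K$ is invariant under $A^T$, and $\chi(A^T)v=0$.

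Finally, $|\chi(\mathrm i\omega)|\ge(7/8)^r$ and $\int\|G\|_2^2\,d\omega\le C$. Lemma 1 gives the result. ∎

## Appendix C: Proof of Lemma 3

Let $y_1=v_i$ and $y_k=e_{i+k}$ for $2\le k\le r+1$, and put $V=[y_1,\dots,y_r]$. The definition of $N$ gives $y_1^TN=2y_1^T+y_2^T/\sqrt2$. For $2\le k\le r$, the row $y_k^TN$ is a combination of $y_{k-1}^T,y_k^T,y_{k+1}^T$. Hence
$$V^TA^0=HV^T+\beta e_ry_{r+1}^T, \tag{5}$$
where $|\beta|\le2a$ and $H+I$ is tridiagonal with entries of magnitude at most $2a$.

Put $\Sigma=2\,\mathrm{diag}(a,a^2,\dots,a^r)$ and $\tilde A=A^0-V\Sigma V^T$. This matrix differs from $A^{(i)}$ only on the diagonal, and by at most $2a^2$. It satisfies (E1), (E4) and (E5).

Realize $\tilde W$ by (3) with $M=H$. Then $D_0=-I+O(\sqrt a)$ and $X=2I+O(\sqrt a)$ in spectral norm, uniformly in $r$. So $\tilde B=O(\sqrt a)$ and $\tilde D=-I+O(\sqrt a)$, and (E2) holds.

The system with $B=0$ has $W=I$. By (5),
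$$I+\Delta G-\tilde W=V\Sigma\big[V^TG-(z-H)^{-1}V^T\big]=\beta\,V\Sigma(z-H)^{-1}e_r\,y_{r+1}^TG .$$
Because $H+I$ is tridiagonal, the Neumann series bounds entry $k$ of $(z-H)^{-1}e_r$ by $2(6a)^{r-k}$. The Frobenius norm of the right side is thus at most $C^ra^{r+1}\|G\|_2$. Apply Lemma 1. ∎

## Appendix D: Proof of Lemma 4

**Covariance identities.** Let $\mathcal A$ and $\mathcal Q$ be the drift and stationary covariance of $(x,u)$. Then $\mathcal A\mathcal Q+\mathcal Q\mathcal A^T=-I$, and for $\tau\ge0$ the matrix $\Gamma(\tau)$ is the upper left block of $e^{\tau\mathcal A}\mathcal Q$. Write $\Gamma_{xu}$ for the upper right block, $Q=\Gamma(0)$ and $R=\mathbb E\,ux^T$. Since $\mathcal A$ is block triangular,
$$\dot\Gamma=A\Gamma+Be^{\tau D}R,\qquad \dot\Gamma+\Gamma A^T=-e^{\tau A}-\Gamma_{xu}B^T. \tag{6}$$

Let $E=\Gamma-\tilde\Gamma$, and let $\mathcal L$ denote the Laplace transform. The coefficient of $(1-z)^k$ in the Taylor series of $\mathcal LE$ at $z=1$ is $m_{k+1}-\tilde m_{k+1}$.

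Suppose $B^T\varphi=0$. Transform the second identity of (6) for $\theta$ and the first for $\tilde\theta$. This gives
$$(z-\tilde A)\,\mathcal LE\,(z+A^T)\varphi=(z-\tilde A)Q\varphi-\varphi-\Delta(z-A)^{-1}\varphi-\big[\tilde Q+\tilde B(z-\tilde D)^{-1}\tilde R\big](z+A^T)\varphi .$$
Multiply by $\tilde q(z)=\det(z-\tilde D)$. The right side becomes $-\Delta\tilde q(A)(z-A)^{-1}\varphi$ plus a polynomial of degree at most $r+1$.

Let $J_0$ be the set of nodes within undirected distance $4r+3$ of $\mathrm{Supp}(\delta)$ in the graph of $A$. If $\varphi$ is supported on $J_0$, row $i$ of the left side involves only entries of $E$ in $J\times J$. Compare the coefficients of $(1-z)^j$ for $r+2\le j\le2r+2$. We obtain
$$|y_j^T\varphi|\le C^r\epsilon\,|\varphi|_1,\qquad y_j:=(I-A^T)^{-j-1}\tilde q(A^T)\delta .$$
By $\ell_1$–$\ell_\infty$ duality, there are $b_j\in\mathrm{col}(B)$ with
$$|(y_j-b_j)_{J_0}|_\infty\le C^r\epsilon. \tag{7}$$

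**Part (a).** The $r+1$ vectors $b_j$ are linearly dependent. Choose real $c_j$ with $\sum c_jb_j=0$ and $\sum|c_j|=1$. Then $y=\sum c_jy_j$ is bounded by $C^r\epsilon$ on $J_0$. Moreover,
$$(I-A^T)^{2r+3}y=\pi_0(A^T)\tilde q(A^T)\delta,\qquad\pi_0(\lambda):=\sum_jc_j(1-\lambda)^{2r+2-j}.$$
The right side vanishes beyond distance $2r$ from $\mathrm{Supp}(\delta)$. Within that distance, the left side uses only entries of $y$ in $J_0$. Hence $|\pi_0(A^T)\tilde q(A^T)\delta|_\infty\le C^r\epsilon$.

Write $\pi_0=c_*\prod_l(\lambda-\lambda_l)$. Since $\sum|c_j|=1$, we have $|c_*|\prod_l(1+|1-\lambda_l|)\ge1$. If $|\mu+1|>3/16$, then for every complex vector $y'$,
$$|(A^T-\mu)y'|_\infty\ge\big(|\mu+1|-\tfrac18\big)|y'|_\infty\ge\tfrac1{51}\big(1+|1-\mu|\big)|y'|_\infty .$$
Use this inequality to remove every such root $\mu$ from $\pi_0\tilde q$, and let $g$ be the monic polynomial formed from the remaining roots. Each remaining root has $1+|1-\mu|\le4$, so $|g(A^T)\delta|_\infty\le C^r\epsilon$. Under (E3), all roots of $\tilde q$ are removed, and $\deg g\le r$.

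**Part (b).** When $J$ contains all nodes, the argument for (7) applies with $J_0$ containing all nodes. So $(I-A^T)^k\tilde q(A^T)\delta$ is within $C^r\epsilon$ of $\mathcal B$ for $0\le k\le r$.

On the circle $|\zeta+1|=7/32$, both $|g|$ and $|\tilde q|$ are at least $32^{-r}$, and $\|(\zeta-A^T)^{-1}\|_{\infty,1}\le11$. The polynomial $\tilde q$ has no root inside. Cauchy's formula gives
$$\tilde q(A^T)^{-1}=\pi_1(A^T)+\frac1{2\pi\mathrm i}\oint\frac{(\zeta-A^T)^{-1}}{g(\zeta)\tilde q(\zeta)}\,d\zeta\ g(A^T),$$
where
$$\pi_1(\lambda)=\frac1{2\pi\mathrm i}\oint\frac{g(\zeta)-g(\lambda)}{(\zeta-\lambda)g(\zeta)\tilde q(\zeta)}\,d\zeta$$
is a real polynomial of degree less than $r$, with coefficients bounded by $C^r$.

Apply this identity to $\tilde q(A^T)\delta$. By part (a), $\delta$ is within $C^r\epsilon$ of $\pi_1(A^T)\tilde q(A^T)\delta$, which is within $C^r\epsilon$ of $\mathcal B$. ∎

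## Appendix E: Proof of Lemma 5

**The matrix $\Delta$ is nearly symmetric.** The Lyapunov equation gives $\mathcal A^2\mathcal Q=-\mathcal A-\mathcal A\mathcal Q\mathcal A^T$. So $\ddot\Gamma(0)+A$ is symmetric, where derivatives at zero are taken from the right. It suffices to show that $\|\ddot E(0)\|_\infty\le C^r\epsilon$.

Let $h$ be entry $(i,j)$ of
$$\dot E-\tilde AE=\Delta\Gamma+Be^{\tau D}R-\tilde Be^{\tau\tilde D}\tilde R .$$
Take $\delta$ and $g$ from Lemma 4(a) for row $i$. Let $q,\tilde q$ be the characteristic polynomials of $D,\tilde D$, and write $\partial=d/d\tau$. By (6), the function $Z=q(\partial)\tilde q(\partial)\Gamma$ solves $\dot Z=AZ$. With $P=gq\tilde q$, it follows that
$$P(\partial)h=\delta^Tg(A)Ze_j .$$
The vector $g(A^T)\delta$ has at most $2s^{r+1}$ nonzero entries, and $\|Z\|_\infty\le C^r$ by (8) in Appendix G. Hence $|P(\partial)h|\le C^r\epsilon$ on $[0,\infty)$.

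Write $P(z)=z^n+p_1z^{n-1}+\cdots$, where $2\le n\le3r$ and $|p_1|\le2n$. Integration by parts shows that $P\,\mathcal Lh-\mathcal L[P(\partial)h]$ is the polynomial
$$h(0)z^{n-1}+\big(\dot h(0)+p_1h(0)\big)z^{n-2}+\cdots .$$
Here $\mathcal Lh$ is an entry of $(z-\tilde A)\mathcal LE-E(0)$. Also, the Taylor coefficients at $1$ of the transform of a bounded function are at most its supremum norm. So the first $n$ Taylor coefficients of this polynomial at $1$ are at most $C^r\epsilon$. They determine it, and we get $|h(0)|,|\dot h(0)|\le C^r\epsilon$.

Since $\|E(0)\|_\infty\le\epsilon$, these bounds control first $\dot E(0)$ and then $\ddot E(0)$. Therefore $\|\Delta-\Delta^T\|_\infty\le C^r\epsilon$.

**Only a few columns can be large.** Consider all rows $\delta$ of all the matrices $\Delta$ allowed in the lemma. By Lemma 4(b), each is within $\eta=C^r\epsilon$ of some $b(\delta)\in\mathcal B$. The subspace $\mathcal B$ depends only on $\theta$.

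The vectors $b(\delta)$ form a bounded set whose span has dimension $m\le r$. Choose $b(\delta_1),\dots,b(\delta_m)$ spanning at least half of the supremal volume. This is a barycentric spanner in the sense of [20]: by Cramer's rule, every $b(\delta)$ is a combination of them with coefficients of magnitude at most $2$.

Let $\Omega=\bigcup_l\mathrm{Supp}(\delta_l)$, so that $|\Omega|\le2sr$. For $j\notin\Omega$ we have $|b(\delta_l)_j|\le\eta$ for every $l$, and hence $|\delta_j|\le(2r+1)\eta$. This bounds the columns of $\Delta$ outside $\Omega$. Near symmetry bounds the rows outside $\Omega$. ∎

## Appendix F: Proof of Lemma 6

Write $A=-I+aN$. It suffices to show that $|q(N^T)\delta|_\infty\ge c^m$ for monic $q$ of degree $m$ and $2s$-sparse $\delta$ with $|\delta|_\infty=1$.

A factor $N^T-\lambda$ with $|\lambda|>K+1$ cannot decrease the $\ell_\infty$ norm, so we remove all such factors. The remaining monic polynomial, still called $q$, has some degree $n\le m$. It satisfies $\|q(N^T)\|_{\infty,1}\le\Lambda/2$, where $\Lambda=2(2K+1)^m$.

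For some $0\le l<2s$, no entry of $\delta$ has magnitude in $(\Lambda^{-l-1},\Lambda^{-l})$. Let $S=\{j:|\delta_j|\ge\Lambda^{-l}\}$, and let $k$ be the node at step $n$ of the walk given by (E5). It is reached from $S$ by exactly one walk of length $n$ and by no shorter one.

The entries in $S$ therefore contribute to $(q(N^T)\delta)_k$ a single product, of magnitude at least $\Lambda^{-l}$. The other entries contribute at most $\Lambda^{-l}/2$. Thus $|q(N^T)\delta|_\infty\ge\Lambda^{-2s}\ge c^m$. ∎

**Graphs satisfying (E5).** Consider a ring with $p\ge2s(4r+1)$ that has all forward edges and any set of back edges. Some $j\in S$ is followed by $4r$ nodes outside $S$, and then $j+2r$ is the required node. For a torus with this side length, apply the same argument to the first coordinate.

Now take an undirected graph with minimum degree at least two and girth greater than $4s(4r+1)+1$. The nodes within distance $2r$ of $S$ induce components of diameter at most $2s(4r+1)$, which must be trees. In one component, take a leaf of the smallest subtree containing its points of $S$. Walking $2r$ steps from this leaf, away from that subtree, reaches the required node.

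## Appendix G: Concentration Results

We have
$$x(t)=\int_{-\infty}^te^{(t-t')A}\big(dw(t')+Bu(t')\,dt'\big),\qquad \|e^{tA}\|_{\infty,1}\le e^{-7t/8}.$$
By (E2), $\|e^{tD}\|_2\le e^{-t/4}$ and $\mathrm{Cov}(u)\preceq2I$. So the lag-$\tau$ covariances of the entries of $Bu$ are at most $2e^{-|\tau|/4}$. It follows that
$$\|\Gamma(\tau)\|_\infty\le Ce^{-|\tau|/4},\qquad \sup_{\tau\ge0}\|\partial^k\Gamma(\tau)\|_\infty\le C^{k+1}. \tag{8}$$
The second bound comes from differentiating the first identity of (6), using $|Re_j|_2^2\le2\Gamma_{jj}(0)\le C$.

**Proof of Lemma 7.** The estimate $\hat m_0$ is unbiased. For $k\ge1$,
$$\mathbb E\,\hat m_k=\int_0^\infty(1-\tau/T)_+\,\gamma_k(\tau)\Gamma(\tau)\,d\tau,$$
so the bias is at most $C/T$ by (8).

Each entry of $\hat m_k$ has the form $T^{-1}\langle x_i,\mathcal Tx_j\rangle$, where $\mathcal T$ is an operator on $L^2[0,T]$ of norm at most $1$. By (8), the covariance operator of $(x_i,x_j)$ has norm at most $C$ and trace at most $CT$. The centered entry is therefore distributed as $\sum_l\lambda_l(\xi_l^2-1)$, with independent standard Gaussians $\xi_l$, $|\lambda|_\infty\le C/T$ and $|\lambda|_2\le C/\sqrt T$.

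Apply the Laurent–Massart inequality [21, Lemma 1] to the positive and negative weights separately. It shows that such a sum exceeds $C(|\lambda|_2\sqrt t+|\lambda|_\infty t)$ in magnitude with probability at most $4e^{-t}$. ∎
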